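# Near-Optimal Distributed Dynamic Associative Memory for General Convex Costs on Capacity-Limited Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—In distributed dynamic associative memory (DDAM), each of $N$ networked agents learns online a memory that must recall its own mixture of the agents' data streams. The regret guarantee of Wang, Zecchin, and Simeone for this problem requires links that carry up to order $N^2$ memory matrices per time step, and it has no converse. We propose a protocol based on random probing, DDAM-RP, that operates at any capacity down to one matrix per link per step. At the original capacity, its bound is never worse than the original one by more than an absolute constant, can be polynomially smaller, and grows with the square root of the unknown path-length. At general capacities, its regret is governed by a flow program that trades route lengths against probing rates. We prove that this program determines the minimax dynamic regret for convex Lipschitz costs, up to logarithmic factors, on every connected graph, provided that each agent gives a constant share of its weight to its own data. The converse covers all randomized protocols, including those that use network coding, in environments that may react to the agents' memories. It also shows that general convex costs can be polynomially harder than linear ones on the same network.

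## I. Introduction

### A. Context and Motivation

An associative memory returns a stored value when presented with a key. Training such a memory on streaming data is an instance of online convex optimization (OCO). In the DDAM problem of Wang, Zecchin, and Simeone [1], the streams are observed at different nodes of a network, and each agent minimizes its own weighted sum of the retrieval costs.

Agents with different weights hold different memories, so they need gradients at different points. The protocol of [1], DDAM-TOGD, therefore exchanges one query and one reply per step for every pair of logically connected agents. A link may have to serve order $N^2$ pairs, and the main theorem of [1] applies only if it can. This paper asks what regret is achievable when the link capacities are prescribed.

### B. State of the Art

**Dynamic regret and delays:** Online gradient descent (OGD) has dynamic regret $\mathcal O((1+P)\sqrt T)$ against comparators of path-length $P$ [2]. Mixing several learning rates gives the optimal order $\sqrt{(1+P)T}$ without knowledge of $P$ [3]. For maximum delay $\tau$, Wan et al. [4] obtained the optimal order $\sqrt{\tau(1+P)T}$. Qiu et al. [5] replaced the maximum delay by the average delay, up to logarithms. These results concern one learner with no capacity constraint.

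**Learning with limited communication:** Yang et al. [6], [7] established optimal regret for decentralized OCO in terms of a compression ratio and a spectral gap. Their lower bound uses a particular graph and compressor. Tyurin [8] studied decentralized stochastic optimization with link bandwidths by means of minimum cuts. In these works all agents share one objective, whereas DDAM has one objective per agent.

**Network coding:** Haeupler, Wajc, and Zuzic [9], building on Das Sarma et al. [10], introduced moving cuts to show that routing nearly minimizes the completion time of multiple unicasts. Our converse borrows their simulation argument and their strategy of turning dual prices into a moving cut. Their result does not apply directly, because a learner need not decode any message, and one cost function is of interest to many agents.

### C. Main Contributions

- **A protocol for any capacity:** DDAM-RP probes remote agents at random along paths, runs one learner per range of delays, and uses a weighted geometric median of their outputs (Theorem 1). It improves [1, Theorem 3] at the same link load (Corollary 1) and extends it to all capacities (Corollary 2).
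- **A converse on every graph:** No protocol beats the flow program by more than logarithmic factors (Theorem 2). DDAM-RP can match any given protocol, up to such factors, at all agents simultaneously (Corollary 3). The main new step is a construction in which one convex cost poses an independent learning problem to each interested agent.
- **Consequences:** On rings with dense circulant weights, the required capacity falls from order $N^2$ to one. On a star, convex costs force a regret larger than that for linear costs by a factor of nearly $\sqrt N$.

### D. Organization and Notation

Sec. II states the problem, and Sec. III recalls DDAM-TOGD. Sec. IV presents the protocol and the results, which are proved in Sec. V and the appendices. Sec. VI gives examples, and Sec. VII concludes. Norms are Euclidean, and $\tilde\Theta$ hides powers of $\log(NT)$.

**Table I: Key notation**

| Symbol | Description |
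|---|---|
| $C_e$, $q$ | Packets per step and direction on link $e$; bits per packet entry |
| $a_{n,m}=w_{n,m}G_m$ | Importance of agent $m$ for agent $n$ |
| $\bar G_n=\sum_m a_{n,m}$ | Total importance at agent $n$ |
| $\kappa=\min_n a_{n,n}/\bar G_n$ | Smallest share given to local data |
| $V_P=\sqrt{B(B+P)T}$ | Regret scale of a single learner |
| $J=\lceil\log_2(2N)\rceil$ | Logarithmic factor, with $\sum_{i\le N}1/i\le J\le N$ |

## II. Problem Statement

### A. Setting

There are $N\ge2$ agents on a connected undirected graph $\mathcal G=(\mathcal N,\mathcal E)$ with integer capacities $\mathbf C=(C_e)$, $C_e\ge1$. The graph, the capacities, and a row-stochastic matrix $\mathbf W=[w_{n,m}]$ are known to all agents. Memories lie in $\mathcal X\subseteq\mathbb R^d$. A *packet* has $qd$ bits, the size of one memory stored with $q\ge1$ bits per entry. Each step $t=1,\dots,T$ proceeds as follows.

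1. Each agent $n$ selects a memory $\mathbf X_{n,t}\in\mathcal X$.
2. The environment selects costs $f_{m,t}$ and reveals $f_{m,t}$ only to agent $m$.
3. Fresh random coins are shown to all agents.
4. Each link $e$ carries $C_eqd$ bits in each direction, which arrive before step $t+1$.

Memories and messages may be arbitrary functions of what an agent has observed. The environment may be randomized, and may depend on past coins and on all memories selected so far. This is the usual order of play in OCO. The deterministic guarantee of [1] covers such environments.

### B. Problem Definition

The path-length of a comparator sequence in $\mathcal X$ is $\mathrm{PL}=\sum_{t=2}^T\|\mathbf U_t-\mathbf U_{t-1}\|$. Define

$$
\mathrm{Reg}_n(P)=\max_{\mathrm{PL}\le P}\ \sum_{t=1}^T\sum_m w_{n,m}\big(f_{m,t}(\mathbf X_{n,t})-f_{m,t}(\mathbf U_t)\big).
$$

We use two criteria.

- **Individual regret:** $R_n(P)$ is the supremum of $\mathbb E\,\mathrm{Reg}_n(P)$ over environments. The analysis in [1] bounds this quantity for each agent.
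- **Network regret:** $\sum_n\mathrm{Reg}_n(P)$ is the dynamic regret of [1] against the best comparators of path-length at most $P$. Its expectation is at most $\sum_nR_n(P)$.

Static regret is the case $P=0$.

### C. Technical Assumptions

We retain the conditions of [1], with $\nabla$ denoting a subgradient where needed.

**Assumption 1.** The set $\mathcal X$ is closed and convex and contains $\mathbf 0$. All costs are convex.

**Assumption 2.** The diameter of $\mathcal X$ is at most $B$.

**Assumption 3.** There are constants $G_m>0$ with $\|\nabla f_{m,t}(\mathbf X)\|\le G_m$ on $\mathcal X$.

## III. Conventional Protocol

In DDAM-TOGD, agent $n$ sends its memory at every step, along a tree, to each agent in $\mathcal W_n=\{m:w_{n,m}>0\}$. It receives the gradient after a round-trip delay $\tau_{n,m}$, equal to twice the number of hops, and applies OGD with learning rate $\eta_n$. The protocol requires $C_e$ to be at least the number of pairs $(n,m)$ routed through $e$.

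The bound of [1, Theorem 3] for agent $n$ consists of

$$
Q_n\eta_nT+\frac{7B^2/4+BP}{\eta_n},\qquad Q_n=\frac{K_n}{2}\sum_{m\in\mathcal W_n}G_m+|\mathcal W_n|K_n^2\sum_{m\in\mathcal W_n}\tau_{n,m},
$$

plus nonnegative terms, where $K_n=\max_m a_{n,m}$. This is at least $2\sqrt{Q_n}\,V_P$ for every learning rate. With the learning rate used in [1], which does not depend on $P$, it is linear in $P$.

## IV. Distributed Dynamic Associative Memory via Random Probing

### A. DDAM-RP

For $m\ne n$, let $\mathcal P_{n,m}$ be the set of simple paths directed from $n$ to $m$, and let $\mathcal P_n=\bigcup_m\mathcal P_{n,m}$. A path $p$ has $|p|$ links and endpoint $m(p)$.

**Definition 1.** A *plan* assigns a mass $b_p\ge0$ and a rate $r_p\ge0$ to each path, with $\sum_{p\in\mathcal P_{n,m}}b_p=a_{n,m}$ for all $m\ne n$.

DDAM-RP takes an integer $F\ge1$ and a plan with $0<r_p\le1$ whenever $b_p>0$. Paths of zero mass are ignored. We assume $q\ge\lceil\log_2(1+2T)\rceil+F$ and describe the operation of agent $n$.

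**Probing.** At step $t$, each path $p\in\mathcal P_n$ is activated by an independent coin $\zeta_{p,t}\sim\mathrm{Bernoulli}(r_p)$. On an active path, agent $n$ sends a rounded memory $\tilde{\mathbf X}_{n,t}\in\mathcal X$ within distance $B/T$ of $\mathbf X_{n,t}$. Agent $m=m(p)$ returns a vector $\tilde{\mathbf G}_{m,t}$ of norm at most $G_m$, within distance $G_m/T$ of $\nabla f_{m,t}(\tilde{\mathbf X}_{n,t})$. By the volume bound, both roundings can use fixed nets of at most $(1+2T)^d$ points.

Each query and reply is cut into $F$ equal fragments, padded by at most one bit each. The fragments leave in consecutive steps and advance one link per step. The reply is thus available before step $t+2(F+|p|)$. The common coins identify all fragments, so no headers are needed.

Link $e$ can carry $FC_e$ fragments per step and direction. If more are scheduled on any link, an *overflow* occurs and all agents stop updating. We call $F$ *admissible* if the probability of an overflow is at most $1/T$.

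**Delay classes.** Path $p$ belongs to class $j$ if $2^{j-1}<2(F+|p|)\le2^j$. With sums over the paths of $\mathcal P_n$ in class $j$, define

$$
A_j=\sum_pb_p,\qquad \sigma_j^2=\sum_pb_p^2\Big(\frac1{r_p}-1\Big),\qquad \hat{\mathbf g}_{j,t}=\sum_p\frac{\zeta_{p,t}\,b_p}{r_p\,G_{m(p)}}\tilde{\mathbf G}_{m(p),t}.
$$

At most $J$ of these classes are nonempty. Local data form an additional class $0$, with $A_0=a_{n,n}$, $\sigma_0=0$, and $\hat{\mathbf g}_{0,t}=w_{n,n}\nabla f_{n,t}(\mathbf X_{n,t})$. Each class with $A_j>0$ runs the learner of Appendix A with parameters $(\delta,\beta,\sigma)=(2^j,2A_j,\sigma_j)$. This learner proposes a point $\mathbf Y_{j,t}\in\mathcal X$.

**Combining the proposals.** The memory is the weighted geometric median

$$
\mathbf X_{n,t}\in\arg\min_{\mathbf X\in\mathcal X}\sum_jA_j\|\mathbf X-\mathbf Y_{j,t}\|.\tag{1}
$$

Projection onto $\mathcal X$ increases none of these distances, so $\mathbf X_{n,t}$ is also a minimizer over $\mathbb R^d$. The optimality condition then gives vectors $\mathbf s_{j,t}$ with

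$$
\sum_j\mathbf s_{j,t}=\mathbf 0,\qquad\|\mathbf s_{j,t}\|\le A_j,\qquad\langle\mathbf s_{j,t},\mathbf Y_{j,t}-\mathbf X_{n,t}\rangle=A_j\|\mathbf Y_{j,t}-\mathbf X_{n,t}\|.\tag{2}
$$

These vectors are added to the learners' feedback. Cutkosky and Orabona [11] use subgradients of a distance in a related way to enforce constraints.

**Algorithm 1: DDAM-RP (agent $n$, step $t$)**

1. Pass $\hat{\mathbf g}_{j,t-2^j}+\mathbf s_{j,t-2^j}$ to learner $j$ whenever $t>2^j$.
2. Collect the proposals, and compute $\mathbf X_{n,t}$ and $\mathbf s_{j,t}$ from (1) and (2).
3. Observe $f_{n,t}$ and the coins, and start a query on each active path.
4. Forward fragments and answer completed queries.

### B. Regret Analysis

**Theorem 1.** *Under Assumptions 1–3, if $F$ is admissible, DDAM-RP satisfies, for all $n$ and all $P\ge0$,*

$$
R_n(P)\le45\,V_P\Bigg[a_{n,n}+\sum_{p\in\mathcal P_n}b_p\sqrt{F+|p|}+\sqrt{J\sum_{p\in\mathcal P_n}b_p^2\Big(\frac1{r_p}-1\Big)}\Bigg].\tag{3}
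$$

The protocol does not use $P$. We first specialize (3) to the capacities assumed in [1].

**Corollary 1.** *Suppose that the links support DDAM-TOGD. With the same routes, $r_p=1$, and $F=1$, DDAM-RP is deterministic, and for every cost sequence*

$$
\mathrm{Reg}_n(P)\le45\,V_P\sum_{m\in\mathcal W_n}a_{n,m}\sqrt{1+\tau_{n,m}/2}\ \le\ 64\sqrt{Q_n}\,V_P .
$$

*Proof:* No overflow can occur, and the last term of (3) vanishes. By Cauchy–Schwarz, the square of the sum is at most $\bar G_n^2+\bar G_n\sum_ma_{n,m}\tau_{n,m}$. This is at most $2Q_n$, because $\bar G_n^2\le\sum_mw_{n,m}G_m^2\le K_n\sum_{m\in\mathcal W_n}G_m$ and $\bar G_n\le|\mathcal W_n|K_n$. ∎

The gain can be polynomial. Take $G_m=1$ and one remote agent with delay $\tau$ and weight $\tau^{-1/2}$. The sum is then at most $2$, whereas $\sqrt{Q_n}=\Theta(\sqrt\tau)$.

For general capacities, call a plan *feasible for $\mathbf C$* if $\sum_{p\ni e}r_p\le C_e$ for every link, where the sum includes the paths of all agents. For priorities $\mu_n\ge0$, define

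$$
\psi_n=\Bigg[\Big(\sum_{p\in\mathcal P_n}b_p\sqrt{|p|}\Big)^2+\sum_{p\in\mathcal P_n}\frac{b_p^2}{r_p}\Bigg]^{1/2},\qquad\Psi_{\boldsymbol\mu}(\mathbf C)=\min_{\text{feasible plans}}\sum_n\mu_n\psi_n.\tag{4}
$$

Here $0/0=0$, and $b^2/0=\infty$ for $b>0$. The minimum exists by compactness and lower semicontinuity. We write $\Psi$ when all $\mu_n=1$.

**Corollary 2.** *Given any plan feasible for $\mathbf C$ with all $\psi_n$ finite, run DDAM-RP with rates $\min\{1,r_p/2\}$ and $F=\lceil12\ln(NT)/\min_eC_e\rceil$. Then*

$$
R_n(P)\le45\,V_P\big(\sqrt F\,\bar G_n+\sqrt{2J+1}\,\psi_n\big).
$$

*Proof:* A path through $e$ uses each direction of $e$ once, either for the query or for the reply. The number of fragments in one direction at one step is therefore a sum of distinct independent coins, with mean at most $FC_e/2$. By the Chernoff bound, it exceeds $FC_e$ with probability at most $e^{-FC_e/6}\le(NT)^{-2}$. A union bound over at most $N^2T$ cases shows that $F$ is admissible. Now apply (3), using $\sqrt{F+|p|}\le\sqrt F+\sqrt{|p|}$ and Cauchy–Schwarz. ∎

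The quantity (4) also limits every other protocol.

**Theorem 2.** *Let $\mathcal X$ be the ball of diameter $B$ centered at $\mathbf 0$. Assume $\kappa>0$, $d\ge65\ln(1600N/\kappa)$, and $T\ge N(1+P/B)$. There is an absolute constant $c>0$ such that, for every graph, all capacities, all $\mu_n>0$, and every protocol,*

$$
\sum_n\mu_nR_n(P)\ge c\,V_P\Big[\sum_n\mu_n\bar G_n+\Big(\frac\kappa J\Big)^{7/2}\Psi_{\boldsymbol\mu}(q\mathbf C)\Big].\tag{5}
$$

*If $\kappa\ge2/3$, a single environment forces the same bound on $\mathbb E\sum_n\mu_n\mathrm{Reg}_n(P)$.*

The last statement is stronger than (5), because an agent's regret can be negative in a given environment. Dividing all rates by $q$ shows that $\Psi_{\boldsymbol\mu}(q\mathbf C)\ge\Psi_{\boldsymbol\mu}(\mathbf C)/\sqrt q$, so the two theorems nearly match.

**Corollary 3.** *Assume the conditions of Theorem 2, and let $q$ be large enough for Corollary 2. For every protocol with individual regrets $R'_n(P)$, there is a plan with which DDAM-RP attains*

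$$
R_n(P)\le\mathcal O\big(\kappa^{-7/2}J^4\sqrt q\big)\,R'_n(P)\qquad\text{for all }n.
$$

*If $\kappa$ is bounded below by a constant and $q=\Theta(\log(NT))$, then*

$$
\inf_{\text{protocols}}\sum_nR_n(P)=\tilde\Theta\Big(\Big(\sum_n\bar G_n+\Psi(\mathbf C)\Big)\sqrt{B(B+P)T}\Big).
$$

*For $\kappa\ge2/3$, this is also the order of the minimax network regret.*

### C. Design of Probing Plans

Problem (4) becomes convex after a change of variables. For $\lambda_n>0$ and $p\in\mathcal P_n$, put $b'_p=\lambda_nb_p$. A feasible plan with $\psi_n\le\lambda_n^{-1/2}$ for all $n$ exists exactly when there are $b'_p,r_p\ge0$ with

$$
\sum_{p\in\mathcal P_{n,m}}b'_p=\lambda_na_{n,m},\qquad\Big(\sum_{p\in\mathcal P_n}b'_p\sqrt{|p|}\Big)^2+\sum_{p\in\mathcal P_n}\frac{(b'_p)^2}{r_p}\le\lambda_n,\qquad\sum_{p\ni e}r_p\le C_e.\tag{6}
$$

These constraints are jointly convex, and so is the objective $\sum_n\mu_n\lambda_n^{-1/2}$. The optimal plan is independent of $T$, $P$, and the data, so it can be computed once offline.

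## V. Theoretical Analysis

### A. Regret Decomposition

Fix an agent $n$. Consider first an ideal run in which overflows are ignored and all fragments are delivered. Let $\mathcal F_t$ contain the history through the choice of the costs at step $t$, excluding that step's coins. Define $\tilde{\mathbf G}_{m,t}$ whether or not it is requested, and put $\tilde{\mathbf G}_{n,t}=\nabla f_{n,t}(\mathbf X_{n,t})$. These vectors are $\mathcal F_t$-measurable. Hence $\mathbf g_{j,t}=\mathbb E[\hat{\mathbf g}_{j,t}\mid\mathcal F_t]$ satisfies

$$
\|\mathbf g_{j,t}\|\le A_j,\qquad\sum_j\mathbf g_{j,t}=\sum_mw_{n,m}\tilde{\mathbf G}_{m,t},\qquad\mathbb E\big[\|\hat{\mathbf g}_{j,t}-\mathbf g_{j,t}\|^2\mid\mathcal F_t\big]\le\sigma_j^2.
$$

For $m\neq n$ and $\mathbf U\in\mathcal X$, Lipschitz continuity and convexity give

$$
\begin{aligned}
f_{m,t}(\mathbf X_{n,t})-f_{m,t}(\mathbf U)&\le\langle\nabla f_{m,t}(\tilde{\mathbf X}_{n,t}),\tilde{\mathbf X}_{n,t}-\mathbf U\rangle+G_mB/T\\
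&\le\langle\tilde{\mathbf G}_{m,t},\mathbf X_{n,t}-\mathbf U\rangle+3G_mB/T.
\end{aligned}
$$

The final bound also holds for $m=n$, by convexity.

The real and ideal runs differ with probability at most $1/T$, and $|\mathrm{Reg}_n(P)|\le\bar G_nBT$ in both. Their expected regrets thus differ by at most $2\bar G_nB$. Consequently,

$$
\mathbb E\,\mathrm{Reg}_n(P)\le5\bar G_nB+\mathbb E\max_{\mathrm{PL}\le P}\sum_t\sum_j\langle\mathbf g_{j,t},\mathbf X_{n,t}-\mathbf U_t\rangle,\tag{7}
$$

where the right side refers to the ideal run.

### B. Bounding Individual Terms

The median splits (7) into one term per delay class.

**Lemma 1.** *For every $t$ and $\mathbf U$,*

$$
\sum_j\langle\mathbf g_{j,t},\mathbf X_{n,t}-\mathbf U\rangle\le\sum_j\langle\mathbf g_{j,t}+\mathbf s_{j,t},\mathbf Y_{j,t}-\mathbf U\rangle .
$$

*Proof:* Since $\sum_j\mathbf s_{j,t}=\mathbf 0$, the right side minus the left side equals $\sum_j\langle\mathbf g_{j,t}+\mathbf s_{j,t},\mathbf Y_{j,t}-\mathbf X_{n,t}\rangle$. Each term is nonnegative by (2) and $\|\mathbf g_{j,t}\|\le A_j$. ∎

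**Lemma 2.** *Let $\hat{\mathbf h}_t$ be $\mathcal F_{t+1}$-measurable, and let $\mathbf h_t=\mathbb E[\hat{\mathbf h}_t\mid\mathcal F_t]$. Suppose that $\|\mathbf h_t\|\le\beta$ and $\mathbb E[\|\hat{\mathbf h}_t-\mathbf h_t\|^2\mid\mathcal F_t]\le\sigma^2$. The learner with parameters $(\delta,\beta,\sigma)$ computes $\mathbf Y_t$ from $\{\hat{\mathbf h}_s\}_{s\le t-\delta}$, and for every $P\ge0$*

$$
\mathbb E\max_{\mathrm{PL}\le P}\sum_t\langle\mathbf h_t,\mathbf Y_t-\mathbf U_t\rangle\le10\,V_P\,(\beta\sqrt\delta+\sigma).
$$

*Proof:* See Appendix A. ∎

*Proof of Theorem 1:* Apply Lemma 1 to (7), and then Lemma 2 to each class with $\hat{\mathbf h}_t=\hat{\mathbf g}_{j,t}+\mathbf s_{j,t}$. This gives

$$
\mathbb E\,\mathrm{Reg}_n(P)\le5\bar G_nB+10\,V_P\sum_j\big(2A_j2^{j/2}+\sigma_j\big).
$$

A path in class $j$ has $2^{j/2}\le2\sqrt{F+|p|}$, and $\sum_j\sigma_j\le(J\sum_j\sigma_j^2)^{1/2}$. Finally, $B\le V_P$, and $\bar G_n$ is at most the bracket in (3). ∎

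### C. Converse

The argument never uses that the rows of $\mathbf W$ sum to one, and scaling a row leaves $\kappa$ unchanged. We therefore absorb $\mu_n$ into row $n$ and take $\mu_n=1$.

As in [9], a *moving cut* assigns integer lengths $\ell_e\ge1$ to the links. Its capacity is $\mathrm{cap}(\ell)=\sum_eC_e(\ell_e-1)$, and $\mathrm{dist}_\ell$ is its shortest-path metric. The first lemma extracts a moving cut from (4).

**Lemma 3.** *If $\Psi(q\mathbf C)>0$, there are a moving cut $\ell$, a set $\mathcal K$ of $k\ge1$ agents, and a number $\gamma$ such that*

$$
q\,\mathrm{cap}(\ell)\le\frac{\kappa k}{4\cdot10^4J},\qquad k\gamma\ge\frac{\sqrt\kappa\,\Psi(q\mathbf C)}{800J^2},\qquad\sum_ma_{n,m}\sqrt{\mathrm{dist}_\ell(n,m)}\ge\gamma\quad(n\in\mathcal K).
$$

*Proof:* See Appendix B. ∎

The second lemma finds a set of sinks $\mathcal S$ that is far from a whole set of sources $\mathcal Z$.

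**Definition 2.** A *configuration* for $\ell$ consists of sets $\mathcal S\subseteq\mathcal A\subseteq\mathcal N$ and $\mathcal Z\subseteq\mathcal N$, an integer $1\le L\le N$, and numbers $\alpha$ and $(\alpha_n)_{n\in\mathcal S}$, such that

1. $\mathrm{dist}_\ell(\mathcal S,\mathcal Z)\ge L$;
2. $\sum_{m\in\mathcal A\setminus\{n\}}a_{n,m}\le a_{n,n}/2$ for all $n\in\mathcal A$;
3. $0<\alpha_n\le\min\{\alpha,\sum_{m\in\mathcal Z}a_{n,m}\}$ for all $n\in\mathcal S$.

**Lemma 4.** *The moving cut of Lemma 3 has a configuration with*

$$
\sum_{n\in\mathcal S}\alpha_n\ge\frac{\kappa k\alpha}{100J},\qquad\alpha\sqrt L\ge\frac{\gamma}{4\sqrt J}.
$$

*If $\kappa\ge2/3$, one can take $\mathcal A=\mathcal N$.*

*Proof:* See Appendix C. ∎

The central step turns a configuration into regret. Put $D=\lfloor d/2\rfloor$, so that $D\ge32\ln(1600N/\kappa)$.

**Proposition 1.** *Under the conditions of Theorem 2, for every configuration there is an environment in which every protocol satisfies*

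$$
\mathbb E\sum_{n\in\mathcal A}\mathrm{Reg}_n(P)\ge\frac{\kappa^2\sqrt L\,V_P}{3072}\Big[\sum_{n\in\mathcal S}\alpha_n-\alpha\big(100\,q\,\mathrm{cap}(\ell)+4e^{-D/32}\big)\Big].
$$

*Proof:* See Appendix D. ∎

*Proof of Theorem 2:* For the second term of (5), assume $\Psi(q\mathbf C)>0$ and use the configuration of Lemma 4. Both $100\,q\,\mathrm{cap}(\ell)$ and $4e^{-D/32}$ are at most $\kappa k/(400J)$. The bracket in Proposition 1 is thus at least $\kappa k\alpha/(200J)$, and

$$
\mathbb E\sum_{n\in\mathcal A}\mathrm{Reg}_n(P)\ge\frac{\kappa^3\,k\gamma\,V_P}{3072\cdot800\,J^{3/2}}\ge\frac{(\kappa/J)^{7/2}\,\Psi(q\mathbf C)\,V_P}{3072\cdot800^2}.
$$

Agents outside $\mathcal A$ have $R_n(P)\ge0$, as zero costs show. If $\kappa\ge2/3$, there are no such agents.

The first term follows from the standard construction [3]. Let $f_{m,t}(\mathbf X)=G_m\epsilon_tX^{(1)}$, where $X^{(1)}$ is the first coordinate and the $\epsilon_t$ are independent uniform signs. Every agent has expected cost zero. Use $I=\lfloor1+P/B\rfloor$ epochs of $\lfloor T/I\rfloor$ steps, with zero costs afterwards. The best fixed points of the epochs form a comparator of path-length at most $P$. Khintchine's inequality $\mathbb E|\sum_{t\le s}\epsilon_t|\ge\sqrt{s/2}$ gives, for all $n$ at once,

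$$
\mathbb E\,\mathrm{Reg}_n(P)\ge\bar G_n\frac B2\,I\sqrt{\lfloor T/I\rfloor/2}\ge\frac{\bar G_nV_P}6.\tag{8}
$$

Choosing the environment with the larger bound proves both statements. ∎

*Proof of Corollary 3:* Agents with no remote weight have $\psi_n=0$ and can be left out of the plan. For the others, let $\mathcal U$ be the set of vectors that dominate $(\psi_n)$ for some plan feasible for $\mathbf C$. This set is closed and upward closed. It is convex, because the vectors $(\lambda_n)$ allowed by (6) form a convex set and $x\mapsto x^{-2}$ is convex and decreasing.

Put $\rho_n=\sqrt q\,(J/\kappa)^{7/2}R'_n(P)/(cV_P)$. If $(\rho_n)\notin\mathcal U$, separation gives $\boldsymbol\mu\ge\mathbf 0$ with $\sum_n\mu_n\rho_n<\Psi_{\boldsymbol\mu}(\mathbf C)$. This inequality survives a small increase of all priorities, which contradicts (5). Some feasible plan therefore has $\psi_n\le\rho_n$ for all $n$. Corollary 2, (8), and $F\le q$ give the first claim. The remaining claims follow from Corollary 2 and Theorem 2 with $\mu_n=1$. ∎

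## VI. Examples

### A. Constant Traffic per Agent

Let $h_{n,m}$ be the hop distance, and put $\phi_n=\sum_ma_{n,m}\sqrt{h_{n,m}}$. Every plan has $\psi_n\ge\phi_n$, whatever the capacities. Route each pair with $a_{n,m}>0$ on a shortest path at rate $a_{n,m}/(\phi_n\sqrt{h_{n,m}})$. If $\phi_n>0$, then

$$
\psi_n=\sqrt2\,\phi_n,\qquad\sum_{p\in\mathcal P_n}r_p|p|=1.
$$

Counting replies, each agent generates on average only two packet transmissions per step in the whole network.

Now take a ring with equal constants $G_m$ and a circulant matrix $\mathbf W$, and break routing ties clockwise. By symmetry, every link has total rate at most one, so Corollary 2 applies with $C_e=1$. If all weights are positive, DDAM-TOGD makes $\Omega(N^3)$ transmissions per step on $N$ links, and so needs capacity $\Omega(N^2)$.

### B. A Popular Agent on a Star

Consider a star with $G_m=1$ and $C_e=C\le N$. Leaf $1$ uses only its own data. Every other agent has $w_{n,n}=2/3$ and $w_{n,1}=1/3$.

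All $N-1$ routes cross the link of leaf $1$, so their rates satisfy $\sum_nr_n\le C$. Since $\psi_n\ge1/(3\sqrt{r_n})$, convexity gives $\Psi(\mathbf C)\ge(N-1)^{3/2}/(3\sqrt C)$. Equal rates attain this order. By Corollary 3, the minimax network regret is $\tilde\Theta(N^{3/2}C^{-1/2}V_P)$, although the diameter is two.

For linear costs, the gradient does not depend on the query. Leaf $1$ can then broadcast one packet per step, and Theorem 1 gives regret $\mathcal O(NV_P)$ already for $C=1$. For general convex costs, no broadcast or coding scheme achieves this.

## VII. Conclusion

DDAM-RP sharpens the guarantee of DDAM-TOGD and removes its capacity requirement. When agents give a constant share of their weight to local data, the flow program (4) determines the achievable regrets on every network up to logarithmic factors.

Three questions remain open here. The first is to close the logarithmic gap. The second is to treat vanishing $\kappa$, where agents with nearly equal weights may share a memory. The third concerns randomized protocols on data fixed in advance, which our converse does not cover. For deterministic protocols it does cover such data, since one can fix a realization of the environment.

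## Appendix A: The Class Learner and Proof of Lemma 2

The learner combines the interleaving of Weinberger and Ordentlich [12] with the learning-rate mixture of [3]. Put $\nu=\sqrt T(\beta\sqrt\delta+\sigma)$. Divide time into blocks of $\delta$ steps, the last possibly shorter, and let $\hat{\mathbf H}_k$ be the sum of $\hat{\mathbf h}_t$ over block $k$. The output is constant within each block. Two separate copies of the following procedure serve the odd and even blocks, so each copy has its previous block sum before it acts again.

A copy runs projected OGD from $\mathbf 0$ on its block sums with each rate $\eta_i=2^iB/\nu$, $i=0,\dots,\lceil\log_2T\rceil$. It outputs the exponentially weighted average $\mathbf Y^{(k)}$ of the iterates $\mathbf Y^{(k)}_i$. The average uses losses $\langle\hat{\mathbf H}_k,\mathbf Y_i^{(k)}\rangle$, rate $\varepsilon=1/(B\nu)$, and initial weights proportional to $2^{-i}$.

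If $\delta>T$, the trivial bound $\beta BT$ proves the lemma. Assume $\delta\le T$ and, without loss of generality, $P\le B(T-1)$. Put $\rho=\sqrt{1+P/B}$.

Let $\mathbf U^{(k)}$ be the comparator at the first step of block $k$. Replacing $\mathbf U_t$ by $\mathbf U^{(k)}$ changes the regret by at most

$$
\beta\min\{\delta P,BT\}\le\rho B\beta\sqrt{\delta T}.\tag{A-1}
$$

With $\boldsymbol\Xi_k$ denoting the block sum of $\mathbf h_t-\hat{\mathbf h}_t$, what remains is

$$
\sum_k\langle\hat{\mathbf H}_k,\mathbf Y^{(k)}-\mathbf U^{(k)}\rangle+\sum_k\langle\boldsymbol\Xi_k,\mathbf Y^{(k)}-\mathbf U^{(k)}\rangle.\tag{A-2}
$$

For any vectors $\mathbf H_k$, the iterates $\mathbf Z_k$ of OGD with rate $\eta$ satisfy

$$
\sum_k\langle\mathbf H_k,\mathbf Z_k-\mathbf U^{(k)}\rangle\le\frac{\rho^2B^2}\eta+\frac\eta2\sum_k\|\mathbf H_k\|^2.\tag{A-3}
$$

Indeed, term $k$ is at most $(\|\mathbf Z_k-\mathbf U^{(k)}\|^2-\|\mathbf Z_{k+1}-\mathbf U^{(k)}\|^2)/(2\eta)+\eta\|\mathbf H_k\|^2/2$. Moving the comparator by $s$ changes a squared distance by at most $2Bs$, so the differences of squared distances sum to at most $B^2+2BP$.

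*First sum in (A-2).* Each copy serves at most $T/\delta$ blocks. Orthogonality of martingale differences gives $\mathbb E\|\hat{\mathbf H}_k\|^2\le(\delta\beta+\sqrt\delta\sigma)^2$. Hence $\sum_k\mathbb E\|\hat{\mathbf H}_k\|^2\le\nu^2$ for each copy.

Choose $i$ with $2^i\le\rho<2^{i+1}$. Its initial weight is at least $2^{-i-1}$, and the losses in block $k$ have range at most $B\|\hat{\mathbf H}_k\|$. Applying Hoeffding's lemma to the logarithm of the total weight [13, Sec. 2.2] bounds the excess loss of the average over iterate $i$ by

$$
\frac{(i+1)\ln2}\varepsilon+\frac{\varepsilon B^2}8\sum_k\|\hat{\mathbf H}_k\|^2.
$$

This has expectation at most $(\rho+1/8)B\nu$. The right side of (A-3) with $\eta=\eta_i$ has expectation at most $5\rho B\nu/2$. Neither bound depends on the comparator, so the two copies contribute at most $8\rho B\nu$ in total.

*Second sum in (A-2).* We use the auxiliary-sequence argument of Nemirovski et al. [14]. Let $\mathbf Z_k$ be the iterates of OGD on the vectors $\boldsymbol\Xi_k$. Both $\mathbf Y^{(k)}$ and $\mathbf Z_k$ are determined before block $k$, so $\mathbb E\langle\boldsymbol\Xi_k,\mathbf Y^{(k)}-\mathbf Z_k\rangle=0$. Apply (A-3), use $\sum_k\mathbb E\|\boldsymbol\Xi_k\|^2\le T\sigma^2$, and optimize $\eta$. The expected maximum of the second sum is then at most $\rho B\sigma\sqrt{2T}$.

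Together with (A-1), the total is at most $(8+\sqrt2)\rho B\nu\le10V_P(\beta\sqrt\delta+\sigma)$. ∎

## Appendix B: Proof of Lemma 3

Omit the agents with no remote weight. Write $\Psi=\Psi(q\mathbf C)$, and take an optimal plan with rates $r_p^*$ and values $\psi_n^*>0$. Since $\psi_n^2/(2\psi_n^*)\ge\psi_n-\psi_n^*/2$, with equality at $\psi_n^*$, this plan also minimizes the convex function $\sum_n\psi_n^2/(2\psi_n^*)$ over feasible plans.

Small positive rates satisfy the capacity constraints strictly. By Slater's theorem there are prices $y_e\ge0$, obeying complementary slackness, such that agent $n$'s part of the optimal plan minimizes

$$
\frac{\psi_n^2}{2\psi_n^*}+\sum_{p\in\mathcal P_n}r_p\,y(p),\qquad y(p)=\sum_{e\in p}y_e,\tag{B-1}
$$

without capacity constraints. Multiply agent $n$'s rates by a common factor and differentiate at one. This gives

$$
\sum_{p\in\mathcal P_n}r_p^*y(p)=\frac1{2\psi_n^*}\sum_{p\in\mathcal P_n}\frac{(b^*_p)^2}{r_p^*}\le\frac{\psi_n^*}2.
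$$

Summing over $n$ and using complementary slackness yields $q\sum_eC_ey_e\le\Psi/2$.

Since $\sum_{i\le N}1/i\le J$, there is a $k$ for which the $k$-th largest value $\gamma_0$ of the $\psi_n^*$ satisfies $k\gamma_0\ge\Psi/J$. Let $\mathcal K$ contain the $k$ agents with the largest values.

Fix $n\in\mathcal K$. Let $h_m$ be the distance from $n$ to $m$ under the lengths $1+y_e/\gamma_0$, and put $\phi=\sum_ma_{n,m}\sqrt{h_m}$. For each $m\ne n$, place all mass on a shortest path, with rate $a_{n,m}/(4\phi\sqrt{h_m})$. This plan has $\psi_n^2\le5\phi^2$ and price at most $\gamma_0/4\le\psi_n^*/4$. The minimum of (B-1) is at least $\psi_n^*/2$, so

$$
\frac{\psi_n^*}2\le\frac{5\phi^2}{2\psi_n^*}+\frac{\psi_n^*}4,\qquad\text{and hence}\qquad\phi\ge\frac{\gamma_0}4.
$$

Finally, put $\Lambda=2\cdot10^4J^2/\kappa$ and $\ell_e=1+\lfloor y_e/(\gamma_0\Lambda)\rfloor$. Then $q\,\mathrm{cap}(\ell)\le\Psi/(2\gamma_0\Lambda)\le kJ/(2\Lambda)$, which is the first claim. Also $\ell_e\ge(1+y_e/\gamma_0)/(2\Lambda)$. The other two claims follow with $\gamma=\gamma_0/(4\sqrt{2\Lambda})=\sqrt\kappa\,\gamma_0/(800J)$. ∎

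## Appendix C: Proof of Lemma 4

*Choice of a scale.* For each $n\in\mathcal K$, scale down row $n$ to obtain $\tilde a_{n,m}\le a_{n,m}$ with $\sum_m\tilde a_{n,m}\sqrt{\mathrm{dist}_\ell(n,m)}=\gamma$. Set $\tilde a_{n,m}=0$ for $n\notin\mathcal K$.

All distances are at most $N-1+\mathrm{cap}(\ell)<2N$, so the positive ones fall into at most $J$ dyadic ranges $[\Delta,2\Delta)$. One range, with $\Delta<2N$, contributes at least $k\gamma/J$ to the sum over all pairs. Call a pair *far* if its distance is at least this $\Delta$, and put $\alpha=\gamma/\sqrt\Delta$. The far pairs have total $\tilde a$-mass at least $k\alpha/(\sqrt2J)$, and mass at most $\alpha$ in each row.

*Random partition.* We use the partition of Calinescu, Karloff, and Rabani [15]. Draw a radius $\varrho$ uniformly from $[\Delta/4,\Delta/2)$ and an independent uniform order of the agents. Assign each agent to the first agent in the order that lies within distance $\varrho$ of it. The two members of a far pair land in different clusters.

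Put $s=\Delta/(16J)$, and call $n$ *padded* if its cluster contains all agents within distance $s$ of $n$. Consider the first agent in the order within distance $\varrho+s$ of $n$. If it lies within $\varrho-s$, then $n$ is padded. Otherwise, suppose it is the $i$-th closest agent to $n$. Then its distance from $n$ is within $s$ of $\varrho$, and it precedes the $i-1$ closer agents. Therefore

$$
\Pr(n\text{ is not padded})\le\sum_{i\le N}\frac{8s}{\Delta}\cdot\frac1i\le\frac12.
$$

*Choice of $\mathcal A$.* If $\kappa\ge2/3$, then $\mathcal A=\mathcal N$ satisfies condition 2 of Definition 2. Otherwise, mark each agent independently with probability $\kappa/4$. Let $\mathcal A$ contain the marked agents $n$ for which the other marked agents have total importance at most $a_{n,n}/2$. That total has mean at most $\kappa\bar G_n/4\le a_{n,n}/4$. By Markov's inequality, $\Pr(n\in\mathcal A)\ge\kappa/8$.

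*The configuration.* Color each cluster red or blue with an independent fair coin. Let $\mathcal Z$ be the union of the red clusters, and let $\mathcal S$ be the set of padded blue agents in $\mathcal A$. Then $\mathrm{dist}_\ell(\mathcal S,\mathcal Z)\ge L:=\lfloor s\rfloor+1$. Since $s<L\le N$, we have $\alpha\sqrt L\ge\gamma/(4\sqrt J)$.

Let $\alpha_n$ be the sum of $\tilde a_{n,m}$ over the $m\in\mathcal Z$ that are far from $n$. A far pair has $n\in\mathcal S$ and $m\in\mathcal Z$ with probability at least $\frac12\cdot\frac14\cdot\frac\kappa8$. Hence

$$
\mathbb E\sum_{n\in\mathcal S}\alpha_n\ge\frac{\kappa k\alpha}{64\sqrt2J}\ge\frac{\kappa k\alpha}{100J}.
$$

Fix an outcome that reaches this value, and remove from $\mathcal S$ the agents with $\alpha_n=0$. ∎

## Appendix D: Proof of Proposition 1

By rescaling, take $B=2$, so that $\mathcal X$ is the unit ball. Write $\mathbf X=(\mathbf z,\mathbf x)$ with $\mathbf z,\mathbf x\in\mathbb R^D$, ignoring one coordinate if $d$ is odd. If $\mathbf v$ is uniform on $\{\pm D^{-1/2}\}^D$ and $\|\mathbf x\|\le1$, Hoeffding's inequality gives

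$$
\Pr\big(\langle\mathbf v,\mathbf x\rangle<-1/2\big)\le e^{-D/8}.\tag{D-1}
$$

By symmetry and a union bound, there are unit vectors $\mathbf e_1,\dots,\mathbf e_N\in\mathbb R^D$ with pairwise inner products at most $1/2$. Put $\mathbf z_n=\mathbf e_n/2$.

### 1) One cost, separate problems

For vectors $\boldsymbol\theta_{n,m,t}$ of norm at most $1/4$, chosen below, let

$$
f_{m,t}(\mathbf z,\mathbf x)=\frac{G_m}2\mathbb 1_{\{m\in\mathcal A\}}\|\mathbf z-\mathbf z_m\|+\frac{\kappa G_m}4\max_{n\in\mathcal N}\big\{\langle\mathbf e_n,\mathbf z\rangle+\langle\boldsymbol\theta_{n,m,t},\mathbf x\rangle\big\}.
$$

These costs are convex and $G_m$-Lipschitz. If differentiability is required, the norm and the maximum can be smoothed with arbitrarily small uniform error, without changing what any agent observes about the $\boldsymbol\theta$'s.

Let $n\in\mathcal A$ and $\|\mathbf u\|\le1/2$. At $(\mathbf z_n,\mathbf u)$, term $n$ of the maximum is at least $3/8$ and all other terms are at most $3/8$. The maximum there is thus $1/2+\langle\boldsymbol\theta_{n,m,t},\mathbf u\rangle$. At any $(\mathbf z,\mathbf x)$, it is at least $1/2-\|\mathbf z-\mathbf z_n\|+\langle\boldsymbol\theta_{n,m,t},\mathbf x\rangle$. With the triangle inequality, this gives

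$$
\begin{aligned}
&\sum_mw_{n,m}\big(f_{m,t}(\mathbf z,\mathbf x)-f_{m,t}(\mathbf z_n,\mathbf u)\big)\\
&\quad\ge\Big(\frac{a_{n,n}}2-\frac12\sum_{m\in\mathcal A\setminus\{n\}}a_{n,m}-\frac{\kappa\bar G_n}4\Big)\|\mathbf z-\mathbf z_n\|+\frac\kappa4\Big\langle\sum_ma_{n,m}\boldsymbol\theta_{n,m,t},\mathbf x-\mathbf u\Big\rangle\\
&\quad\ge\frac\kappa4\Big\langle\sum_ma_{n,m}\boldsymbol\theta_{n,m,t},\mathbf x-\mathbf u\Big\rangle.
\end{aligned}\tag{D-2}
$$

The last step uses condition 2 of Definition 2 and $\kappa\bar G_n\le a_{n,n}$. We set $\boldsymbol\theta_{n,m,t}=\mathbf 0$ for $n\notin\mathcal S$, so every agent in $\mathcal A\setminus\mathcal S$ has nonnegative regret.

### 2) The environment

Use $I=\lfloor1+P/B\rfloor$ epochs, each made of $M=\lfloor T/(IL)\rfloor\ge1$ blocks of $L$ steps. In any remaining steps, all $\boldsymbol\theta$'s are zero. Put $\chi=L\sqrt M$.

Fix an epoch and a sink $n\in\mathcal S$. We define vectors $\mathbf h_{n,t}$ recursively. Let $\boldsymbol\Gamma_i$ be their sum over block $i$, and let $\boldsymbol\Sigma_i=\boldsymbol\Gamma_1+\dots+\boldsymbol\Gamma_i$, with $\boldsymbol\Sigma_0=\mathbf 0$. The sink is *active* in block $i$ if $\|\boldsymbol\Sigma_{i-1}\|<\chi$. While it is inactive, $\mathbf h_{n,t}$ and all $\boldsymbol\theta_{n,m,t}$ are zero.

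At the start of a block in which $n$ is active, draw a fresh independent $\mathbf v_n$ uniformly from $\{\pm D^{-1/2}\}^D$. Set the reference point $\mathbf c_i=-\boldsymbol\Sigma_{i-1}/(6\chi)$. Let $\hat{\mathbf x}_{n,t}$ be the unit vector along $\mathbf x_{n,t}-\mathbf c_i$, or zero if this difference vanishes.

The sink has an *alarm* at the first step of the block, if any, with $\langle\mathbf v_n,\hat{\mathbf x}_{n,t}\rangle<-1/2$. Let $\omega_{n,t}=1/2$ before the alarm, and $\omega_{n,t}=1$ from the alarm to the end of the block. Define

$$
\mathbf h_{n,t}=\mathbf v_n+\omega_{n,t}\hat{\mathbf x}_{n,t},\qquad\boldsymbol\theta_{n,n,t}=\frac{\kappa\alpha_n\,\omega_{n,t}\hat{\mathbf x}_{n,t}}{4a_{n,n}},\qquad\boldsymbol\theta_{n,m,t}=\frac{\kappa\alpha_n\mathbf v_n}{4\sum_{m'\in\mathcal Z}a_{n,m'}}\quad(m\in\mathcal Z),
$$

with all other $\boldsymbol\theta_{n,m,t}$ equal to zero. The norms of the $\boldsymbol\theta$'s are at most $1/4$, by condition 3 and $\kappa\alpha_n\le a_{n,n}$. Moreover,

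$$
\sum_ma_{n,m}\boldsymbol\theta_{n,m,t}=\frac{\kappa\alpha_n}4\mathbf h_{n,t},\qquad\langle\mathbf h_{n,t},\mathbf x_{n,t}-\mathbf c_i\rangle\ge0.\tag{D-3}
$$

### 3) Regret in one epoch

Let $\mathbf u=-\boldsymbol\Sigma_M/(2\|\boldsymbol\Sigma_M\|)$, or zero if $\boldsymbol\Sigma_M=\mathbf 0$. The activity rule ensures $\|\boldsymbol\Sigma_M\|\le\chi+2L\le3\chi$. By (D-3) and the identity $2\sum_i\langle\boldsymbol\Gamma_i,\boldsymbol\Sigma_{i-1}\rangle=\|\boldsymbol\Sigma_M\|^2-\sum_i\|\boldsymbol\Gamma_i\|^2$,

$$
\sum_t\langle\mathbf h_{n,t},\mathbf x_{n,t}-\mathbf u\rangle\ge\frac{\sum_i\|\boldsymbol\Gamma_i\|^2-\|\boldsymbol\Sigma_M\|^2}{12\chi}+\frac{\|\boldsymbol\Sigma_M\|}2\ge\frac{\sum_i\|\boldsymbol\Gamma_i\|^2}{12\chi}+\frac{\|\boldsymbol\Sigma_M\|}4.
$$

If the sink ever becomes inactive, the right side is at least $\chi/4$. Otherwise, every block without an alarm has $\|\boldsymbol\Gamma_i\|\ge L/2$. In both cases, if the sink has $M_n$ alarms in the epoch,

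$$
\sum_t\langle\mathbf h_{n,t},\mathbf x_{n,t}-\mathbf u\rangle\ge\frac\chi{48}\Big(1-\frac{M_n}M\Big)\ge0.\tag{D-4}
$$

### 4) The number of alarms

Fix a block and number its steps $t=1,\dots,L$. Condition on the history before the block and on all the protocol's coins. The vectors $\mathbf v_n$ remain independent and uniform.

We adapt the simulation argument of [9], [10]. Put $\varphi(m)=\mathrm{dist}_\ell(\mathcal Z,m)$. Let $\Pi$ collect the messages sent in the block from $m$ to $m'$ at steps $t$ with $\varphi(m)<t<\varphi(m')$. On link $e$, this concerns one direction and at most $\ell_e-1$ steps. Thus $\Pi$ takes at most $2^{qd\,\mathrm{cap}(\ell)}$ values. Let $\mathcal L$ be the set of pairs $(n,t)$ at which alarms occur.

We claim that $(\Pi,\mathcal L)$ determines the memory and all observations at step $t$ of every agent with $\varphi\ge t$. Such an agent lies outside $\mathcal Z$. Its cost is either fixed or, for a sink, determined by its own memory, $\mathcal L$, and the conditioned history. This proves the claim for $t=1$.

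Now suppose the claim holds through step $t$, and let $\varphi(m')\ge t+1$. Each message sent to $m'$ at step $t$ either comes from an agent with $\varphi\ge t$, and is therefore determined, or is recorded in $\Pi$. The next memory of $m'$ is thus determined, and then so is its next cost. This completes the induction.

Sinks have $\varphi\ge L$, so all directions $\hat{\mathbf x}_{n,t}$ are functions of $(\Pi,\mathcal L)$. A given value of $(\Pi,\mathcal L)$ with $s$ alarms can occur only if $s$ independent vectors $\mathbf v_n$ each have inner product below $-1/2$ with a fixed direction. There are at most $(NL)^s\le e^{sD/16}$ choices of $\mathcal L$ of size $s$. By (D-1),

$$
\Pr(|\mathcal L|=s)\le2^{qd\,\mathrm{cap}(\ell)}e^{-sD/16}.
$$

Since $d\le3D$, this is at most $e^{-sD/32}$ whenever $s>100\,q\,\mathrm{cap}(\ell)$. Using $\sum_{s\ge1}sx^s\le4x$ for $0\le x\le1/2$, we obtain

$$
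\mathbb E|\mathcal L|\le\bar s:=100\,q\,\mathrm{cap}(\ell)+4e^{-D/32}.\tag{D-5}
$$

### 5) Summation

For sink $n$, use the comparator $(\mathbf z_n,\mathbf u)$ in each epoch, and keep the last one in the remaining steps. Its path-length is at most $I-1\le P$. Combining (D-2)–(D-5) with $\alpha_n\le\alpha$ gives

$$
\mathbb E\sum_{n\in\mathcal A}\mathrm{Reg}_n(P)\ge\frac{\kappa^2}{16}\cdot\frac{I\chi}{48}\,\max\Big\{0,\ \sum_{n\in\mathcal S}\alpha_n-\alpha\bar s\Big\}.
$$

Finally, $M\ge T/(2IL)$ and $I\ge(1+P/B)/2$. With $B=2$, these give $I\chi\ge\sqrt{ILT/2}\ge\sqrt L\,V_P/4$. ∎
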